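# Online Learning of Decision Trees via Minority Branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction against decision trees whose tests come from a class of Littlestone dimension $L$. Rakhlin, Sridharan and Tewari bounded the regret in terms of the numbers of examples at the leaves. We determine how far their bound can be improved. The optimal rate is an explicit function of the tree's shape and leaf counts, in which an example is charged only where it takes the less popular branch. One strategy attains this rate against all trees simultaneously. For categorical splits, we prove a matching lower bound for every shape of depth at most $2^{cL}$ and every vector of leaf counts. As a consequence, the worst-case Littlestone dimension of trees of such a shape is of order $L\sum_v\log N_v$, where $N_v$ is the number of leaves below node $v$.

## 1. Introduction

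The subject of this paper is prediction of arbitrary sequences, with decision trees as the benchmark. Fix a class of tests $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. A *decision tree* $f$ is a finite rooted binary tree with a test $h_v\in\mathcal H$ at each internal node, one outgoing edge for each outcome, and a label $\pm1$ at each leaf. On round $t=1,\dots,T$, the learner sees $x_t$, makes a randomized prediction $\hat y_t$, and then sees $y_t\in\{\pm1\}$. Its regret against $f$ is
$$\mathrm{Reg}(f)=\mathbb E\sum_{t=1}^T\mathbf 1\{\hat y_t\ne y_t\}-\sum_{t=1}^T\mathbf 1\{f(x_t)\ne y_t\}.$$

Rakhlin, Sridharan and Tewari (2015, Proposition 17) showed that the regret against the best tree of depth at most $d$ can be made
$$O\Big(\sum_l\min\big\{C(l),\ d\log^3(T)\,T\,\mathfrak R_T(\mathcal H)\big\}+\sqrt T\log N\Big).\tag{1}$$
Here $N$ is the number of leaves, $C(l)$ counts the correctly classified examples at leaf $l$, and $\mathfrak R_T$ is sequential Rademacher complexity.

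Bounds of this form originate in statistical learning (Golea et al., 1997; Bartlett and Mendelson, 2002). Mansour and McAllester (2000) and Scott and Nowak (2006) developed penalties that weigh each part of a tree by the square root of its probability. Online, Helmbold and Schapire (1997) and Kuzborskij and Cesa-Bianchi (2020) compete with the prunings of a given tree.

Later work gives two further bounds for a general class of Littlestone dimension $L$.

- The closure theorem of Ghazi et al. (2021), with the optimal regret bound of Alon et al. (2021), gives $O(\sqrt{NLT\log N})$. This ignores the leaf counts.
- Root-to-leaf paths can be treated as sleeping experts (Freund et al., 1997; Luo and Schapire, 2015) and covered as in Ben-David et al. (2009). This gives $O(\sum_l\sqrt{n_ld_lL\log T})$, where leaf $l$ has depth $d_l$ and receives $n_l$ examples.

All three bounds can be too large by a power of $T$ on the same tree (Section 6.1). We identify the correct rate up to a universal constant, separately for each shape and each vector of leaf counts. As with (1), the strategy comes from a minimax argument and is not claimed to be efficient.

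## 2. Adaptive Regret and Sequential Complexities

An *instance tree* $\mathbf x$ of depth $T$ is a sequence of maps $\mathbf x_t:\{\pm1\}^{t-1}\to\mathcal X$. We write $\mathbf x_t(\epsilon)$ for $\mathbf x_t(\epsilon_1,\dots,\epsilon_{t-1})$. With independent fair signs $\epsilon_t$,
$$\mathfrak R_T(\mathcal H)=\sup_{\mathbf x}\mathbb E\sup_{h\in\mathcal H}\frac1T\sum_t\epsilon_th(\mathbf x_t(\epsilon)).$$
The class *shatters* $\mathbf x$ if for every $\epsilon$ some $h$ satisfies $h(\mathbf x_t(\epsilon))=\epsilon_t$ for all $t$. The largest depth of a shattered tree is $\mathrm{Ldim}(\mathcal H)$, which is also the optimal mistake bound (Littlestone, 1988). We set $\mathrm{Ldim}(\emptyset)=-1$.

Throughout, $L\ge1$, and $c,C$ denote positive universal constants. The symbols $\lesssim$ and $\asymp$ hide such constants.

The following criterion goes back to Cover (1967). Foster et al. (2015) developed it for rates that depend on the comparator.

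**Lemma 1.** *Let $\mathcal B(f,x_{1:T})$ be a bounded function such that, for every instance tree $\mathbf x$,*
$$\mathbb E\sup_f\Big[\sum_t\epsilon_tf(\mathbf x_t(\epsilon))-2\mathcal B(f,\mathbf x_{1:T}(\epsilon))\Big]\le0.$$
*Then some strategy has $\mathrm{Reg}(f)\le\mathcal B(f,x_{1:T})$ for all sequences and all $f$.*

## 3. The Complexity of a Profile

Run $x_1,\dots,x_T$ through $f$, and let $n_v$ be the number of examples reaching node $v$. At each internal node, call the child with the smaller count the *minority child*, and denote its count by $m_v$. Ties may be resolved in any way.

The *shape* of $f$ is its underlying unlabeled rooted tree. Its *profile* $\pi$ consists of the shape, the counts and the designation of minority children.

A *majority path* is a maximal downward path that takes no minority branch, as in the heavy-path decomposition of Sleator and Tarjan (1983). It starts at the root or at a minority child. Let $M_t$ be the set of nodes at which $x_t$ takes the minority branch.

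**Definition 2.** For nodes with $m_v>0$, put
$$\lambda_v=\log_2\frac{n_v}{m_v}\ge1,\qquad \beta_v^2=\frac{L\lambda_v}{m_v}.$$
The complexity of the profile is
$$\Phi(\pi)=\sqrt T+\Psi,\qquad \Psi=\sum_{t=1}^T\min\{1,s_t\},\qquad s_t=\Big(\sum_{v\in M_t}\beta_v^2\Big)^{1/2}.$$

Since $s_t$ is determined by the leaf that $x_t$ reaches, $\Phi$ depends only on $\pi$ and $L$.

Informally, a test that selects $m_v$ out of $n_v$ randomly labeled examples can shift their average label by about $\beta_v$. Average labels form a martingale along the path of a random example, and $s_t$ plays the role of its square function.

We also need the partial sums. Let $r_v^2$ be $\beta_v^2$ plus the sum of $\beta_w^2$ over all $w$ whose minority subtree contains $v$. Put $r_v=\infty$ if $m_v=0$. Along $M_t$, the numbers $r_v$ increase to $s_t$.

## 4. Structural Properties

Two inequalities will be used repeatedly.

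**Lemma 3.** *For every profile,*

1. $\displaystyle\sum_{v:\,m_v\ge L}\sqrt{Lm_v}\le4\min\Big\{\Psi,\ \sum_l\min\{n_l,\sqrt{Ln_l}\}\Big\}$;
2. $\displaystyle\sum_{v:\,r_v\le1}m_v\beta_v^2/r_v\le2\Psi$.

The next lemma bounds $\Phi$ by more familiar quantities. For a shape $S$, let $N_v$ be the number of leaves below $v$, and put $W(S)=\sum_v\log_2N_v$.

**Lemma 4.** *For a profile of shape $S$ and depth $d\ge1$,*

1. $\Psi\le\sum_{l:\,n_l>0}\sqrt{Ln_l\log_2(T/n_l)}$;
2. $\Phi\le C\sum_l\min\{n_l,\sqrt{Ln_l\log_2(2d)}\}$;
3. $\Phi\le4\sqrt{L\,W(S)\,T}$.

## 5. Main Results

### 5.1 One Strategy for All Trees

**Theorem 5.** *Let $\mathrm{Ldim}(\mathcal H)\le L$. There is a strategy such that, on every sequence of length $T$ and for every decision tree $f$ over $\mathcal H$,*
$$\mathrm{Reg}(f)\le C\,\Phi(\pi),$$
*where $\pi$ is the profile of $f$ on that sequence.*

The strategy knows neither the size nor the depth of $f$. For trees with one split, the theorem recovers the $O(\sqrt{LT})$ bound of Alon et al. (2021).

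The proof approximates $f$ at each scale $\eta\in(0,1]$ by an *online rule*, that is, a map producing $g_t=g(x_1,\dots,x_t)\in\{\pm1\}$. Call $v$ *active* at scale $\eta$ if $r_v\le\eta$, and for such nodes put $\kappa_v=\lceil\log_2(\eta^2n_v/L)\rceil$.

**Lemma 6.** *For each $\eta\in(0,1]$ there is a distribution $Q_\eta$ on a countable family of online rules with the following property. For every $x_{1:T}$ and $f$, some distribution $P$ satisfies*
$$\eta\,\mathbb E_{g\sim P}\#\{t:g_t\ne f(x_t)\}+\frac{\mathrm{KL}(P\|Q_\eta)}{\eta}\le3\eta\,\#\{t:s_t>\eta\}+\frac{2+10L\sum_{v\text{ active}}\kappa_v}{\eta}.$$

Each node of the rule runs Littlestone's algorithm with randomly timed updates. For a single class, this device is due to Alon et al. (2021); see also Block et al. (2021). The scales are combined by chaining with relative entropy, in the manner of Audibert and Bousquet (2007). The additional difficulty in a tree is that an error at one node sends spurious examples to its descendants.

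If the instances are known in advance, VC dimension suffices. This covers, for example, threshold and halfspace tests.

**Proposition 7.** *If $x_{1:T}$ is given to the learner, Theorem 5 holds for every class $\mathcal H$ of VC dimension at most $L$.*

### 5.2 A Lower Bound for Every Profile

The extremal class consists of ordinary categorical splits. A *record* is a partial map $x$ from attributes in $\mathbb N$ to categories in $\mathbb N$. Let $\mathcal X_k$ be the set of records with at most $2^k$ defined attributes. Let $\mathcal H_k$ consist of the tests
$$h_{j,A}(x)=+1\iff x(j)\text{ is defined and lies in }A,\qquad j\in\mathbb N,\ |A|\le k.$$

**Theorem 8.** *Let $k\ge2$ and $L=\mathrm{Ldim}(\mathcal H_k)$. Then $k\le L\le6k$. For every profile $\pi$ of depth at most $2^{k/2}$ and every learner, there are a sequence and a decision tree $f$ over $\mathcal H_k$, with profile exactly $\pi$, such that*
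$$\mathrm{Reg}(f)\ge c\,\Phi(\pi).$$

Thus a learner who is told the shape and all the counts beforehand improves on Theorem 5 by at most a constant factor.

Some restriction on the profile is unavoidable. A complete tree with no empty leaf is a shattered tree for the dual class, so its depth is bounded by a function of $L$ (see Bhaskar, 2021).

In the proof, nodes on a common majority path select examples from a shared pool, each through its own random partition. This is related to the random set systems that Eisenstat and Angluin (2007) used for unions of concepts.

## 6. Further Examples

### 6.1 Leaf Counts

In the best tree of depth at most $d$, each leaf carries its majority label, so $n_l\le2C(l)$. Theorem 5 and Lemma 4 therefore replace (1) by
$$O\Big(\sum_l\min\big\{C(l),\sqrt{L\,C(l)\log(2d)}\big\}\Big).\tag{2}$$
For $L=\mathrm{Ldim}(\mathcal H)$ we have $T\,\mathfrak R_T(\mathcal H)\gtrsim\sqrt{T\min\{L,T\}}$ (Rakhlin et al., 2015, Proposition 9), so (2) is never worse than (1).

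The factor $\sqrt{\log d}$ cannot be removed. A decision list with $d+1$ leaves of equal count $n\ge L\log_2(2d)$ has $\Phi\asymp d\sqrt{Ln\log(2d)}$, and Theorem 8 applies to it when $d\le2^{k/2}$.

Now consider a decision list with about $T^{1/3}$ leaves, in which the $j$th leaf from the bottom has count of order $T/j^3$. With majority labels, each of the three bounds in Section 1 evaluates to at least order $T^{2/3}$. Lemma 4(1) gives $O(\sqrt{LT})$.

### 6.2 Trees of a Given Shape

Let $\mathcal F_S(\mathcal H)$ be the class of decision trees over $\mathcal H$ with shape $S$, where $S$ has $N\ge2$ leaves.

**Proposition 9.** *If $\mathrm{Ldim}(\mathcal H)\le L$, then*
$$\mathrm{Ldim}(\mathcal F_S(\mathcal H))\le CL\sum_v\log_2N_v.$$
*The same upper bound holds with VC dimension on both sides. If $S$ has depth at most $2^{k/2}$ with $k\geq 2$, then $\mathrm{Ldim}(\mathcal F_S(\mathcal H_k))\asymp k\sum_v\log_2N_v$.*

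For a decision list the sum is $\log_2N!$, in agreement with the $O(LN\log N)$ bound of Ghazi et al. (2021). For a complete tree it is less than $2N$, and the logarithm disappears.

In particular, consider all trees of depth at most $d$, the class in (1). Its minimax regret is $O(\min\{T,\sqrt{2^dLT}\})$. By the lower bound of Ben-David et al. (2009), this is attained by $\mathcal H_k$ when $d\le2^{k/2}$.

### 6.3 Nested Lists

The square function in Definition 2 can be replaced neither by the sum of the $\beta_v$ nor by their maximum.

Put $b_h=2$ and $b_i=b_{i+1}^{b_{i+1}}$ for $i<h$. Take a list with $b_1$ exits of equal count, attach to each exit a list with $b_2$ exits of equal count, and continue for $h$ levels. At every level the largest value of $\beta_v^2$ is the same number, $\beta^2=Lb_1\log_2(b_1)/T$. At each level, at least half of the examples incur at least $\beta^2/2$.

For large $T$, therefore, $\Psi\asymp\sqrt h\,T\beta$. The sum would give order $hT\beta$, and the maximum would give order $T\beta$.

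## 7. Discussion

Bound (1) charges each leaf for all the tests above it, measured over the whole horizon. Theorems 5 and 8 show that a test should instead be measured on the examples that reach it and charged to its minority side.

The lower bound is worst-case over classes of a given dimension, and a particular class may admit smaller regret. The optimal rate for profiles deeper than $2^{k/2}$ remains open, although Theorem 5 applies to them.

## Appendix A. Proofs

**Proof of Lemma 1.** Define functions of the history by
$$U_T=\sup_f\Big[\sum_ty_tf(x_t)-2\mathcal B(f,x_{1:T})\Big],\qquad U_{t-1}=\sup_{x_t}\tfrac12\big(U_t|_{y_t=1}+U_t|_{y_t=-1}\big).$$
The hypothesis says that $U_0\le0$. Flipping one label changes $U_T$, and hence each $U_t$, by at most 2. So $\mu_t=\frac12(U_t|_{y_t=1}-U_t|_{y_t=-1})$ lies in $[-1,1]$.

Predict a random sign with mean $\mu_t$. Then $U_t\le U_{t-1}+\mu_ty_t$, so $\sum_t\mu_ty_t\ge U_T$. Since $2\,\mathrm{Reg}(f)=\sum_ty_t(f(x_t)-\mu_t)$, the claim follows. ∎

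**Proof of Lemma 3.** Along $M_t$, the counts $m_v$ at least halve at each step. All of them are at least the count $n_l$ of the leaf reached by $x_t$. Write
$$\sum_{v:\,m_v\ge L}\sqrt{Lm_v}=\sum_t\ \sum_{v\in M_t:\,m_v\ge L}\sqrt{L/m_v}.$$
Each inner sum is at most four times its largest term, which is at most $\min\{1,s_t,\sqrt{L/n_l}\}$. This proves part 1.

The left side of part 2 equals $\sum_t\sum_{v\in M_t:\,r_v\le1}\beta_v^2/r_v$. If $r'$ is the value preceding $r_v$ along $M_t$, initially 0, then
$$\beta_v^2/r_v=(r_v^2-r'^2)/r_v\le2(r_v-r').$$
The inner sum telescopes to at most $2\min\{1,s_t\}$. ∎

**Proof of Lemma 4.** If $x_t$ reaches $l$, then $m_v\ge n_l$ on $M_t$ and $\sum_{v\in M_t}\lambda_v\le\log_2(T/n_l)$. This gives part 1.

For any numbers $\theta_v\ge1$, write $\lambda_v\le2\log_2\theta_v+\lambda_v'$, where $\lambda'_v=\log_2^+(n_v/(m_v\theta_v^2))$. We have $m_v\lambda_v'\le n_v/\theta_v^2$, and $\lambda_v'=0$ unless $m_v<n_v/\theta_v^2$. Subadditivity of $z\mapsto\min\{1,\sqrt z\}$ gives
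$$\Psi\le\sum_t\min\Big\{1,\Big(\sum_{v\in M_t}\frac{2L\log_2\theta_v}{m_v}\Big)^{1/2}\Big\}+\sum_{v\text{ internal}}\min\Big\{\frac{n_v}{\theta_v^2},\frac{\sqrt{Ln_v}}{\theta_v}\Big\}.\tag{3}$$

For part 2, take $\theta_v=d$ and let $\Sigma=\sum_l\min\{n_l,\sqrt{Ln_l}\}\ge\sqrt T$. By the halving property, the first sum in (3) is at most $\sum_l\min\{n_l,2\sqrt{Ln_l\log_2d}\}$.

In the second sum, nodes with $n_v<L$ contribute at most $\sum_{l:\,n_l<L}n_l\le\Sigma$, since each example passes at most $d$ internal nodes. Every other node lies on a majority path whose top count $n$ is at least $L$. Such a path contributes at most $\sqrt{Ln}$. These contributions total at most $\Sigma$ for the root path, by subadditivity, and $4\Sigma$ for the others, by Lemma 3(1).

For part 3, take $\theta_v=N_v$ and write $W=W(S)$. By Cauchy–Schwarz, the first sum is at most $\sqrt{2LWT}$. The values $N_v\ge2$ along a path are distinct, so $\sum_vn_v/N_v^2\le T$. The second sum is thus at most $\sqrt{L(N-1)T}\le\sqrt{LWT}$. ∎

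**Proof of Lemma 6.** *The rules.* A rule is specified by a *skeleton* and by bits $\omega_{v,t}$, one for each internal node and round. A skeleton is a binary tree with edges marked by outcomes, a label at each leaf, and an integer $\kappa_v\ge1$ at each internal node.

Each internal node keeps a class $\mathcal V_v$, initially $\mathcal H$. On input $x_t$, the rule walks down from the root. At $v$ it guesses the outcome $b$ that maximizes $\mathrm{Ldim}\{h\in\mathcal V_v:h(x_t)=b\}$, with ties going to $+1$, and follows that edge. If $\omega_{v,t}=1$, it also replaces $\mathcal V_v$ by $\{h\in\mathcal V_v:h(x_t)=-b\}$. Such an update lowers the dimension of a nonempty $\mathcal V_v$. The output is the label of the leaf reached.

*The prior.* Consider a skeleton with $A$ internal nodes, and let $K=\sum_v\kappa_v\ge A$. It has a prefix-free description of $(2A+1)+(A+1)+K\le2+4K$ bits. Let $Q_\eta$ give it probability at least $2^{-2-4K}$. Given the skeleton, the bits are independent and $\omega_{v,t}$ has mean $p_v=\eta^24^{-\kappa_v}$.

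*The posterior.* Put $D=L/\eta^2$. An active node has $\beta_v\le\eta$, hence $m_v\ge D$ and $n_v\ge2D$.

Delete from $f$ each inactive internal node together with its minority subtree, and put its majority child in its place. The deleted subtrees contain no active nodes. Use the resulting tree as the skeleton, with $\kappa_v=\lceil\log_2(n_v/D)\rceil$.

Draw the bits round by round. At an unvisited node, use the prior. At a visited node, let $\omega_{v,t}$ have mean $\eta^2$ if the guess differs from $h_v(x_t)$, and set it to 0 otherwise. Then $h_v$ always stays in $\mathcal V_v$, so $v$ is updated at most $L$ times. Its expected number of wrong guesses is therefore at most $D$.

*Errors.* Call round $t$ *regular* if $s_t\le\eta$ and no guess is wrong. On a regular round, $x_t$ takes minority branches only at active nodes. The rule then visits exactly the active nodes on the path of $x_t$ in $f$, and outputs $f(x_t)$. With $B=\#\{t:s_t>\eta\}$, the number $I$ of irregular rounds satisfies
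$$\mathbb EI\le B+AD.$$

Let $n'_v$ be the number of visits to $v$. At most $n_v$ of them occur on regular rounds. On any root-to-leaf path of the skeleton, the $i$th internal node from the bottom has $n_v\ge(i+1)D$, because both children of an active node have count at least $D$. Hence
$$\sum_{v\text{ active}}n_v'\Big(\frac D{n_v}\Big)^2\le\frac{AD}2+I\sum_{i\ge2}i^{-2}\le\frac{AD}2+I.\tag{4}$$

*Relative entropy.* Apply the chain rule. The skeleton costs at most $2+4K$. A wrong guess at $v$ costs at most $\eta^2\ln(\eta^2/p_v)\le2\eta^2\kappa_v$, for an expected total of at most $2LK$. A correct guess costs
$$-\ln(1-p_v)\le2p_v\le2\eta^2(D/n_v)^2.$$
By (4), correct guesses cost at most $LA+2\eta^2\mathbb EI$ in expectation. Altogether,
$$\mathrm{KL}(P\|Q_\eta)\le2+9LK+2\eta^2B.$$
The expected number of disagreements with $f$ is at most $\mathbb EI\le B+LK/\eta^2$. Combining the two bounds proves the lemma. ∎

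**Proof of Theorem 5.** Fix an instance tree $\mathbf x$ and any choice of a decision tree $f=f_\epsilon$ for each path $\epsilon$. By Lemma 1, it suffices to prove
$$\mathbb E\sum_t\epsilon_tf(\mathbf x_t(\epsilon))\le C\,\mathbb E\Phi.\tag{5}$$

Let $\eta_j=2^{-j}$ for $0\le j\le J=\lceil\frac12\log_2T\rceil$. Given $\epsilon$, independently draw rules $g^j$ from the posteriors of Lemma 6. Let $e_j$ and $k_j$ be the corresponding number of disagreements and relative entropy, averaged over all randomness. Put $c_j=\eta_je_j+k_j/\eta_j$.

For two fixed rules, the difference $\Delta_t$ of their outputs depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Hence
$$\mathbb E\exp\Big(\eta\sum_t\epsilon_t\Delta_t-\frac{\eta^2}2\sum_t\Delta_t^2\Big)\le1.$$
This remains true when the rules are drawn from their priors, independently of $\epsilon$. The inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Z$ now gives, for $j<J$,
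$$\mathbb E\sum_t\epsilon_t(g_t^j-g_t^{j+1})\le2\eta_j(e_j+e_{j+1})+\frac{k_j+k_{j+1}}{\eta_j}\le2c_j+4c_{j+1}.$$
The same argument gives $\mathbb E\sum_t\epsilon_tg_t^J\le\sqrt T/2+c_J$. Replacing $f$ by $g^0$ costs at most $2e_0\le2c_0$. So the left side of (5) is at most $\sqrt T/2+6\sum_jc_j$.

It remains to sum the bound of Lemma 6 over $j$ for a fixed profile. First,
$$\sum_j\eta_j\#\{t:s_t>\eta_j\}\le2\Psi,\qquad\sum_j\eta_j^{-1}\le4\sqrt T.$$
Next, suppose $v$ is active at scale $\eta_j$. Then $z_j=\eta_j\sqrt{m_v/L}\ge1$ and $\kappa_v\le2\lambda_v+2\log_2z_j$. Consequently,
$$\sum_{j:\,\eta_j\ge r_v}\frac{L\kappa_v}{\eta_j}\le\frac{4L\lambda_v}{r_v}+2\sqrt{Lm_v}\sum_{j:\,z_j\ge1}\frac{\log_2z_j}{z_j}\le\frac{4m_v\beta_v^2}{r_v}+8\sqrt{Lm_v}.$$
Only nodes with $r_v\le1$ occur, and these have $m_v\ge L$. By Lemma 3, the sum over $v$ is at most $40\Psi$. This proves (5). ∎

**Proof of Proposition 7.** The proofs of Lemma 1 and Theorem 5 apply with the instances held fixed. We only need Lemma 6, up to constants.

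Let the prior draw a skeleton as before. Then, from the root downward, let it draw each test uniformly from a smallest cover of $\mathcal H$ of Hamming radius $D$ on the $n_v'$ rounds arriving at that node. The posterior deterministically picks an element within distance $D$ of $h_v$. Thus $I\le B+AD$, and (4) still holds.

By Haussler (1995), a class of VC dimension at most $L$ has such a cover of log-size at most $CL(1+\ln^+(n_v'/D))$. Moreover,
$$\ln^+\frac{n_v'}D\le2\ln\frac{n_v}D+\frac{n_v'}D\Big(\frac D{n_v}\Big)^2.$$
Summing over $v$ and using (4) gives relative entropy $O(1+LK+\eta^2B)$, as required. ∎

**Proof of Theorem 8.** *The dimension.* The class $\mathcal H_k$ shatters $k$ records that have distinct values of one attribute, so $L\ge k$.

For the upper bound, predict $-1$ until the first mistake. This leaves at most $2^k$ candidate attributes. For each, use an expert that accepts exactly the categories already seen in positive examples. The correct expert errs at most $k$ times. Weighted Majority with $n$ experts, one of which errs $m$ times, makes at most $2.41(m+\log_2n)$ mistakes (Littlestone and Warmuth, 1994). Hence $L\le1+4.82k\le6k$.

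*Step 1: random labels.* Every label will be a fresh fair sign, so every learner makes $T/2$ mistakes on average. Let $V$ be the supremum of $\mathbb E\sum_ty_tf(x_t)$ over such random sequences and over trees $f$, chosen in hindsight, whose profile is always $\pi$. It suffices to show that $V\gtrsim\Phi$.

Use the internal nodes as attributes. The test at $v$ will be $h_{v,A_v}$ with $0\in A_v$, and outcome $+1$ will lead to the minority child. The *address* of a leaf is the record that equals 0 at the nodes where the path to that leaf takes a minority branch, and is undefined elsewhere. It reaches that leaf whatever the sets $A_v$ are.

Present the address of each leaf $l$ exactly $n_l$ times, and label the leaves by majority. A sum of $n$ fair signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Therefore
$$V\ge\sum_l\sqrt{n_l/2}\gtrsim\sqrt T+N_+,\tag{6}$$
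where $N_+$ is the number of nonempty leaves. Fewer than $N_+$ nodes have $m_v>0$.

*Step 2: dividing the examples among the nodes.* Call $v$ *relevant* if $m_v>0$ and its majority path starts at the root or at a node of count at least $L$. Let $\tilde s_t^2$ be the sum of $\beta_v^2$ over the relevant nodes of $M_t$.

If $M_t$ contains an irrelevant node, then it contains a node with $m_v<L$. The first such node is relevant and has $\beta_v>1$. Hence $\min\{1,\tilde s_t\}=\min\{1,s_t\}$ in all cases.

For relevant $v$, put $\alpha_v=\sum_{t:\,v\in M_t}\beta_v^2/\tilde s_t^2\le m_v$. Each example distributes total weight at most one. So for every node $u$,
$$\sum\{\alpha_v:\text{the minority child of }v\text{ is in the subtree of }u\}\le n_u.\tag{7}$$

Let $\psi_v(a)=\min\{a,\sqrt{La\lambda_v}\}$. Concavity of $p\mapsto\min\{p,\beta_v\sqrt p\}$ gives
$$\psi_v(\alpha_v)\ge\sum_{t:\,v\in M_t}\frac{\beta_v^2}{\tilde s_t^2}\min\{1,\tilde s_t\},\qquad\text{and so}\qquad\sum_v\psi_v(\alpha_v)\ge\Psi.$$
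Set $\gamma=10^{-4}$ and discard the nodes with $\gamma\alpha_v<1$. For the others, let $a_v$ be the largest power of two not exceeding $\gamma\alpha_v$. Summing over the remaining nodes,
$$\sum_v\psi_v(a_v)\ge\frac\gamma2\Psi-N_+.\tag{8}$$

*Step 3: groups.* Put two remaining nodes in the same *group* if they have the same majority path, the same $i=\lfloor\log_2n_v\rfloor$, and the same $a=a_v$. For a group $G$, let $\mu_G=2^{i+1}/a$. Then $\lambda_v\le\log_2\mu_G$ for all its members. Define
$$q_G=\begin{cases}8|G|+2\lceil\sqrt{\mu_G}\rceil&\text{on the majority path of the root},\\ 8|G|&\text{otherwise.}\end{cases}$$

Call $G$ *deficient* if $\mu_G>q_G^{\rho}$, where $\rho\ge4$ is a constant. A deficient group is not on the root path, and it has $|G|\le\mu_G^{1/4}$ and $\mu_G>8^\rho$. Thus
$$\sum_{v\in G}\psi_v(a_v)\le\sqrt{L2^{i+1}}\;\mu_G^{-1/4}\sqrt{\log_2\mu_G}.$$

On a given majority path, a group is determined by $i$ and by $\mu_G$, which is a power of two. If the path starts at the minority child of $w$, then $2^i\le m_w$, and $m_w\ge L$ by relevance. Its deficient groups therefore contribute at most $5\delta_\rho\sqrt{Lm_w}$, where $\delta_\rho=\sum_{j>3\rho}\sqrt j\,2^{-j/4}$.

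By Lemma 3(1), all deficient groups together contribute at most $20\delta_\rho\Psi$. Fix $\rho$ so that $20\delta_\rho\le\gamma/4$. In the other groups $\lambda_v\le\rho\log_2q_G$. Since $L\le6k$, inequality (8) yields
$$\sqrt{6\rho}\,\sum_G\sum_{v\in G}\min\big\{a_v,\sqrt{ka_v\log_2q_G}\big\}\ge\frac\gamma4\Psi-N_+.\tag{9}$$

*Step 4: reserving room at the leaves.* Regard leaf $l$ as having $n_l$ seats. Each remaining node $v$ requests $a_v$ seats in the subtree of its minority child. Each group $G$ requests $aq_G$ seats in the subtree of $z_G$, the majority child of its lowest member.

Processing requests from the bottom up, we can grant them all disjointly, provided that the requests located in the subtree of any node $u$ total at most $n_u$. We check this condition.

Requests of the first kind total at most $\gamma n_u$, by (7). Now consider the groups with $z_G$ in the subtree of $u$. They satisfy $2^{i-1}\le n_{z_G}\le n_u$.

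- Their members inside the subtree of $u$ have $\sum a_v\le\gamma n_u$, again by (7).
- Their other members lie above $u$ on its majority path and have $n_v<4n_u$. These members have disjoint minority subtrees, all below the highest of them. So they have $\sum a_v\le\gamma\sum m_v\le4\gamma n_u$.
- On the root path, the extra request of a group is at most $4\sqrt{a2^{i+1}}$. Summing over powers of two $a\le\gamma2^i$, and then over $2^i\le2n_u$, gives at most $80\sqrt\gamma\,n_u$.

The total is at most $(\gamma+8\cdot5\gamma+80\sqrt\gamma)n_u\le n_u$.

*Step 5: the sequence.* Give the leaves independent fair labels $\sigma(l)$. For each group $G$, present an array of records with $a$ rows and $q=q_G$ entries per row. Each entry is assigned one of the group's seats as its default. For each member $v$, row $p$ is assigned one of the seats of $v$, at a leaf $l_v(p)$.

Divide the rows into $\min\{a,k-1\}$ blocks whose sizes differ by at most one. For each member $v$ and row $p$, draw an independent uniform permutation $\tau_{v,p}$ of $\{1,\dots,q\}$. Entry $(p,j)$ is the address of its default leaf, with two additions for each $v\in G$:

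- attribute $v$ takes a nonzero category encoding the pair $(\text{block of }p,\ \tau_{v,p}(j))$;
- on the minority subtree of $v$, the record agrees with the address of $l_v(p)$.

These assignments concern disjoint sets of attributes. If $\pi$ has depth $d$, at most $d+d(d-1)=d^2\le2^k$ attributes are defined.

The set $A_v$ will consist of 0 and one category for each block, so $|A_v|\le k$. Nodes in no group use $A_v=\{0\}$. Each member then accepts exactly one entry per row. An entry in row $p$ is *captured* by the highest member $v$ that accepts it, and goes to $l_v(p)$. An uncaptured entry goes to its default leaf. No seat is used twice.

After all the arrays have been labeled, we choose the sets $A_v$ as in Step 6. We then present addresses to fill the empty seats. The profile is now exactly $\pi$. The filling rounds contribute zero to $\mathbb E\sum_ty_tf(x_t)$.

*Step 6: choosing the tests.* Process the members of each group from the top down. Fix a member $v$ and a block of $b$ rows. For $c\le q$, consider the entry of row $p$ that $\tau_{v,p}$ maps to $c$. Let $Z_{p,c}$ be zero if a higher member has captured it, and otherwise its label times $\sigma(l_v(p))$. Put $S_c=\sum_{p\in\text{block}}Z_{p,c}$, and include in $A_v$ the category that maximizes $S_c$. The entries that $v$ captures from this block then contribute $\max_cS_c$.

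The choices in a group depend only on its array's labels, its permutations, and the values of $\sigma$ on its members' minority subtrees. The labels of the default leaves are independent of all these. So uncaptured entries contribute zero in expectation.

Likewise, the choices of higher members do not involve the permutations of $v$ or the values of $\sigma$ on its minority subtree. Negating those values of $\sigma$ negates every $S_c$. Hence
$$\mathbb E\max_cS_c=\tfrac12\mathbb E\big(\max_cS_c-\min_cS_c\big)\ge\tfrac12\mathbb E\max_{c\le q/2}\Big|\sum_p\Delta_{p,c}\Big|,$$
where $\Delta_{p,c}=Z_{p,2c-1}-Z_{p,2c}$.

Composing each $\tau_{v,p}$ with independent random swaps of $2c-1$ and $2c$ preserves its law. So $(\Delta_{p,c})$ has the law of $(\xi_{p,c}|\Delta_{p,c}|)$, where the $\xi_{p,c}$ are new independent fair signs.

Two distinct entries have different labels with probability $1/2$. A uniformly random entry of a row has already been captured with probability at most $|G|/q\le1/8$. Thus $|\Delta_{p,c}|=2$ with probability at least $1/4$, and $\mathbb E|\Delta_{p,c}|\ge1/2$.

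The function $w\mapsto\mathbb E_\xi\max_c|\sum_p\xi_{p,c}w_{p,c}|$ is convex and is even in each coordinate. It is therefore nondecreasing in each $|w_{p,c}|$, and Jensen's inequality gives
$$\mathbb E\max_cS_c\ge\tfrac14\mathbb E\max_{c\le q/2}\Big|\sum_{p=1}^b\xi_{p,c}\Big|.$$

To bound this, let $h=\min\{b,\lfloor\log_2(q/2)\rfloor\}$. Cut each sum into $h$ pieces of at least $b/(2h)$ terms, and write each piece as a fair sign times an independent magnitude. With probability at least $1-1/e$, some $c$ has all $h$ signs positive. For the first such $c$, the magnitudes have expected total at least $\sqrt{bh}/2$. So $\mathbb E\max_cS_c\ge\sqrt{bh}/16$.

Summing over blocks, member $v$ contributes at least a constant times $\min\{a_v,\sqrt{ka_v\log_2q_G}\}$. By (9), $\Psi\lesssim V+N_+$. Together with (6), this gives $\Phi\lesssim V$. ∎

**Proof of Proposition 9.** Write $W=W(S)$. If $\mathcal F_S(\mathcal H)$ shatters an instance tree of depth $T$, then (5) and Lemma 4(3) give $T\lesssim\sqrt{LWT}$. Hence $T\lesssim LW$. For VC dimension, apply the same argument to a shattered sequence, using the proof of Proposition 7.

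For the lower bound, it suffices to find one profile of shape $S$ with $\Psi\gtrsim\sqrt{LWT}$. Indeed, Theorem 8 then bounds the minimax regret of $\mathcal F_S(\mathcal H_k)$ from below by $c\sqrt{LWT}$. The one-split case of Theorem 5, applied to this class, bounds it from above by $C\sqrt{T\,\mathrm{Ldim}(\mathcal F_S(\mathcal H_k))}$.

Let $u(v)$ be the child of $v$ with fewer leaves, with ties resolved arbitrarily. Call $v$ *lopsided* if $N_v\ge(16N_{u(v)})^4$. Lemma 3(1), with unit counts and $L=1$, gives $\sum_v\sqrt{N_{u(v)}}\le4N$. The nodes that are not lopsided therefore contribute at most $\sum_v(16+4\log_2N_{u(v)})\le48N$ to $W$.

Let $R$ be a large integer. If $W\le96N$, give every leaf count $R$. Lemma 3(1) then gives $\Psi\ge(N-1)\sqrt{LR}/4\gtrsim\sqrt{LWT}$.

Otherwise, lopsided nodes contribute at least $W/2$. Let $\ell(v)$ be the leaf reached from $u(v)$ by moving, at each node $w$, to the child other than $u(w)$. The map $\ell$ is injective and misses one leaf. Give that leaf count $R$, and give $\ell(v)$ count $R\lceil\log_2N_v\rceil$. Then $T\le3RW$, and all $s_t\le1$ when $R$ is large.

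For lopsided $v$,
$$n_v\ge RN_v,\qquad n_{u(v)}\le RN_{u(v)}\lceil\log_2N_v\rceil\le R\sqrt{N_v}.$$
So $u(v)$ is the minority child and $\lambda_v\ge\frac12\log_2N_v$. Also, examples at $\ell(v)$ have $s_t\ge r_v$. Summing over lopsided nodes, the arithmetic–geometric mean inequality and Lemma 3(2) give
$$\frac W2\sqrt{\frac{LR}2}\le\sum_v\sqrt{Ln_{\ell(v)}\lambda_v}\le\frac12\sum_v\Big(n_{\ell(v)}r_v+\frac{m_v\beta_v^2}{r_v}\Big)\le\frac32\Psi.$$
Since $T\le3RW$, we conclude that $\Psi\gtrsim\sqrt{LWT}$. ∎

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
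- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 2021.
- A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. *COLT*, 2021.
- T. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 1967.
- D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 2007.
- D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. *ALT*, 2021.
- M. Golea, P. Bartlett, W. S. Lee and L. Mason. Generalization in decision trees and DNF: does size matter? *NeurIPS*, 1997.
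- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
- D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.
- I. Kuzborskij and N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. *NeurIPS*, 2020.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- H. Luo and R. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
- Y. Mansour and D. McAllester. Generalization bounds for decision trees. *COLT*, 2000.
- A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015. arXiv:1006.1138.
- C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 2006.
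- D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
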